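\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Dm}{D_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
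\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Uniformly Random Subspaces: Exact Rate-Distortion Function under Squared Error Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the rate-distortion function of a uniformly distributed $p$-dimensional subspace of $\bbR^n$ or $\bbC^n$. The subspace is represented by its projection matrix, the reconstruction is an arbitrary matrix, and the distortion $D$ is the squared Frobenius error.
First, for every $n$, $p$, and $D$, the rate-distortion function is shown to be the lower convex envelope of at most $2p-1$ explicit curves. The main step is a proof that optimal reconstructions have at most two distinct eigenvalues.
Second, the low-distortion and high-dimensional regimes are analyzed. For fixed $p$ and large $n$, the optimal reconstruction describes a subspace whose dimension runs through $0,1,\ldots,p$ as the distortion decreases.
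\end{abstract}

\section{Introduction}

Let $\bbF$ be $\bbR$ or $\bbC$. By identifying a subspace with the orthogonal projection onto it, the Grassmann manifold of $p$-dimensional subspaces of $\bbF^n$ can be written as
\begin{equation}
\bbG_{n,p}=\{P\in\bbF^{n\times n}: P=P^*=P^2,\ \tr P=p\}.
\end{equation}
We denote by $\sfP$ a random matrix with the uniform (i.e., rotation invariant) distribution on $\bbG_{n,p}$. This source arises in several areas.

In statistics, $\sfP$ is the non-informative prior for an unknown subspace. Its exponential tilts are the \emph{matrix Bingham distributions}~\cite{chikuse}, which are used in Bayesian subspace estimation~\cite{besson}. For $p=1$, such tilts also describe the equilibria of the \emph{Maier--Saupe model} of liquid crystals~\cite{fatkullin,liuzhang,wanghoffman}.

In information theory, subspaces carry the message over \emph{noncoherent} multi-antenna channels~\cite{zhengtse}. Moreover, the span of the $p$ strongest right singular vectors of an i.i.d.\ Rayleigh fading matrix is distributed as $\sfP$, and \emph{limited feedback} amounts to compressing it~\cite{love,dai2008}. The Frobenius distance between projections of equal rank is, up to a constant factor, the chordal distance~\cite{conway} used in these works.

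The results available on the compression of $\sfP$ are bounds and approximations. High-rate quantization bounds, and their limit for fixed $p$ and $n\to\infty$, were derived in~\cite{dai2008}. They were extended in~\cite{dai2007} to codewords of another prescribed dimension. High-dimensional approximations were given in~\cite{pitaval}. In~\cite{riegler}, a general theory of lossy compression was developed and applied to obtain bounds for two families of manifolds, namely spheres and Grassmannians. Dytso and Cardone~\cite{dytso} then found the exact rate-distortion function of the sphere, with the reconstruction free to lie anywhere in the ambient space. The present paper solves the corresponding problem for Grassmannians.

The two problems differ in the role of symmetry. If the reconstruction is confined to a single orbit of the symmetry group, then invariance identifies the optimal test channel; see~\cite{harremoes} for compact groups. For the sphere, an orbit is specified by its radius, which is the parameter optimized in~\cite{dytso}. For $\bbG_{n,p}$, an orbit is specified by a whole spectrum, and one has to maximize a function of $n-1$ variables that is in general not concave. When $p=1$, this is the Maier--Saupe problem, and in the real case all of its critical points are known to have at most two distinct eigenvalues~\cite{fatkullin,liuzhang,wanghoffman}. That property already fails for $p=2$ (see Remark~\ref{rem:three}). We prove that it holds for the \emph{local maximizers}, for all $n$ and $p$. We are not aware of an earlier result of this kind for general $p$.

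\subsection{Problem Statement}
We study the rate-distortion function
\begin{equation}
\label{eq:RD}
\sfR_{n,p}(D)=\inf_{\hat{\sfP}\in\bbF^{n\times n}:\ \bbE[\|\hat{\sfP}-\sfP\|^2]\le D} I(\hat{\sfP};\sfP),
\end{equation}
where the infimum is over all test channels and $\|\cdot\|$ is the Frobenius norm. The map $P\mapsto I_n-P$ shows that $\sfR_{n,p}=\sfR_{n,n-p}$, so we assume throughout that $1\le p\le n/2$. The constant reconstruction $\bbE[\sfP]=\frac pn I_n$ has distortion
\begin{equation}
\Dm=\frac{p(n-p)}{n},
\end{equation}
and hence only $0<D<\Dm$ is of interest.

Our first aim is to evaluate~\eqref{eq:RD} and to describe the test channels that attain it. Our second aim is to understand the limits $D\to0$ and $n\to\infty$. As in~\cite{dytso}, a Gaussian source serves as a benchmark. Let $\gamma=\frac12$ if $\bbF=\bbR$ and $\gamma=1$ if $\bbF=\bbC$. The real dimensions of $\bbG_{n,p}$ and of its affine span are, respectively,
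\begin{equation}
d=2\gamma p(n-p),\qquad N=(n-1)(\gamma n+1).
\end{equation}
An isotropic Gaussian vector in $\bbR^N$ with total variance $\Dm$ has the rate-distortion function~\cite{cover}
\begin{equation}
\sfR^G(D)=\frac N2\log\frac{\Dm}{D},\quad 0<D\le\Dm.
\end{equation}

\subsection{Outline and Contributions}
Section~\ref{sec:prelim} introduces the special functions and the dual problem that we need. Section~\ref{sec:main} contains the main results. Section~\ref{sec:expr} gives $\sfR_{n,p}(D)$ for all $n$, $p$, and $D$, together with the form of every optimal test channel. Section~\ref{sec:low} shows that $\frac dN\sfR^G\le\sfR_{n,p}\le\sfR^G$, and that the reconstructed subspace has dimension $p$ whenever $D<\frac{d}{2N}$. Section~\ref{sec:high} evaluates the limit $n\to\infty$ for fixed $p$, and shows that for large $n$ each of the dimensions $1,\ldots,p$ is required at some distortion. Section~\ref{sec:proof} proves the two theorems of Section~\ref{sec:expr}.

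\subsection{Notation}
Logarithms are to base $\rme$, and $\KL(\cdot\|\cdot)$ is the relative entropy. For matrices and vectors, $\langle A,B\rangle=\re\tr(A^*B)$. The standard basis of $\bbF^n$ is $e_1,\ldots,e_n$. In the real case, Hermitian means symmetric and unitary means orthogonal. The space of traceless Hermitian $n\times n$ matrices is $\cH$, and $A^\circ=A-\frac{\tr A}{n}I_n$. For $Q\in\bbG_{n,k}$ we set
\begin{equation}
v_k=\|Q^\circ\|^2=\frac{k(n-k)}{n}.
\end{equation}
Finally, $\conv[h]$ is the largest convex function on $(0,\Dm]$ that does not exceed $h$.

\section{Preliminaries}
\label{sec:prelim}
For $1\le k\le n-1$, let $T_k=\sfP_{11}+\cdots+\sfP_{kk}$ and define
\begin{equation}
\label{eq:Lambdak}
\Lambda_k(\theta)=\log\bbE\left[\rme^{\theta(T_k-kp/n)}\right],\qquad f_k(\theta)=\Lambda_k'(\theta).
\end{equation}
Since $f_k'$ is the variance of $T_k$ under a tilted law, $f_k$ is an increasing bijection from $[0,\infty)$ onto $[0,\min\{k,p\}-kp/n)$.

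These functions are classical. Suppose that $k\le n-p$, and let $r=\min\{k,p\}$ and $s=\max\{k,p\}$. Then $T_k$ is distributed as $x_1+\cdots+x_r$, where $(x_1,\ldots,x_r)\in[0,1]^r$ has a density proportional to~\cite{james},~\cite[Ch.~3]{forrester}
\begin{equation}
\label{eq:jacobi}
\prod_{i}x_i^{\gamma(s-r+1)-1}(1-x_i)^{\gamma(n-r-s+1)-1}\prod_{i<j}|x_i-x_j|^{2\gamma}.
\end{equation}
The remaining values of $k$ are covered by the identity $\Lambda_k(\theta)=\Lambda_{n-k}(-\theta)$. The curves that make up the rate-distortion function are
\begin{equation}
\label{eq:Rk}
\sfR^{(k)}(D)=\int_0^{\sqrt{v_k(\Dm-D)}}f_k^{-1}(u)\,\rmd u,
\end{equation}
with $\sfR^{(k)}(D)=\infty$ if the upper limit is outside the range of $f_k$.

We will also tilt $\sfP$ in an arbitrary direction. Let $\mu_0$ be the law of $\sfP$, and for $\Theta\in\cH$ let
\begin{equation}
\Lambda(\Theta)=\log\bbE\left[\rme^{\langle\Theta,\sfP^\circ\rangle}\right],\quad
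\frac{\rmd\mu_\Theta}{\rmd\mu_0}(P)=\rme^{\langle\Theta,P^\circ\rangle-\Lambda(\Theta)}.
\end{equation}
Thus $\Lambda(\theta Q^\circ)=\Lambda_k(\theta)$ for $Q\in\bbG_{n,k}$. We write $\bbE_\Theta$ for the expectation under $\mu_\Theta$, and
\begin{equation}
D_\Theta=\bbE_\Theta\left[\|\sfP-\bbE_\Theta[\sfP]\|^2\right]=\Dm-\|\bbE_\Theta[\sfP^\circ]\|^2.
\end{equation}
For $t>0$, the dual problem is
\begin{equation}
\label{eq:Phi}
\Phi_t^\star=\max_{\Theta\in\cH}\Phi_t(\Theta),\qquad \Phi_t(\Theta)=\Lambda(\Theta)-\frac{\|\Theta\|^2}{2t}.
\end{equation}
The maximum exists because $\Lambda$ grows at most linearly. At any local maximizer, the first and second order conditions read
\begin{equation}
\label{eq:stable}
\bbE_\Theta[\sfP^\circ]=\frac{\Theta}{t},\qquad \Var_\Theta\left(\langle V,\sfP\rangle\right)\le\frac{\|V^\circ\|^2}{t}
\end{equation}
for all Hermitian $V$.

The function $\sfR_{n,p}$ is finite and convex on $(0,\infty)$. We call $t$ a \emph{slope at $D$} if $-t/2$ is a subgradient of $\sfR_{n,p}$ at $D$. The next lemma specializes the usual duality of rate-distortion theory~\cite{csiszar} to our source.

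\begin{lemma}
\label{lem:dual}
Let $0<D<\Dm$. The infimum in~\eqref{eq:RD} is attained, every slope $t$ at $D$ is positive, and the following hold:
\begin{itemize}
\item we have
\begin{equation}
\label{eq:dual}
\sfR_{n,p}(D)=\max_{t'>0}\left\{\frac{t'}2(\Dm-D)-\Phi_{t'}^\star\right\},
\end{equation}
and the maximum is attained at $t'=t$;
\item for every optimal test channel, $\Theta=t(\hat\sfP-\frac pnI_n)$ is almost surely a maximizer of $\Phi_t$, the conditional law of $\sfP$ given $\hat\sfP$ is $\mu_\Theta$, and $\bbE[D_\Theta]=D$;
\item if $\Theta'$ maximizes $\Phi_{t'}$, then
\begin{equation}
\label{eq:monotone}
(t-t')(D-D_{\Theta'})\le0.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:dual}.
\end{proof}

The second tool says that no diagonal tilt can concentrate a diagonal entry of $\sfP$ too tightly around $\frac12$.

\begin{lemma}
\label{lem:beta}
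For every diagonal $\Theta\in\cH$ and every index $i$,
\begin{equation}
\label{eq:beta}
\bbE_\Theta\left[\sfP_{ii}(1-\sfP_{ii})\right]\le\frac{\gamma n}{4(\gamma n+1)}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:beta}.
\end{proof}

\noindent{\bf Example.} For $p=k=1$, the variable $T_1$ has a beta distribution, and
\begin{equation}
\label{eq:f1}
f_1(\theta)=\frac1n\left(\frac{{}_1F_1(\gamma+1;\gamma n+1;\theta)}{{}_1F_1(\gamma;\gamma n;\theta)}-1\right),
\end{equation}
where ${}_1F_1$ is Kummer's function. If also $n=2$, then $\bbG_{2,1}$ is a sphere of radius $1/\sqrt2$ in $\bbR^{2\gamma+1}$, and $2f_1(\theta)$ is the Bessel ratio $\sfI_{\gamma+1/2}(\theta/2)/\sfI_{\gamma-1/2}(\theta/2)$. In this case~\eqref{eq:Rk} is the integral in~\cite[Thm.~2]{dytso}.

\section{Main Results}
\label{sec:main}

\subsection{Expressions for $\sfR_{n,p}(D)$}
\label{sec:expr}
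The two theorems below are proved in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:main}
Let $\bbF\in\{\bbR,\bbC\}$, $1\le p\le n/2$, and $0<D<\Dm$. Then
\begin{equation}
\label{eq:main}
\sfR_{n,p}(D)=\conv\left[\min_{1\le k\le 2p-1}\sfR^{(k)}\right](D),
\end{equation}
where $\sfR^{(k)}$ is defined in~\eqref{eq:Rk}. In dual form, $\sfR_{n,p}(D)$ is given by~\eqref{eq:dual} with
\begin{equation}
\label{eq:Phistar}
\Phi_t^\star=\max_{1\le k\le2p-1}\ \max_{\theta\ge0}\left\{\Lambda_k(\theta)-\frac{v_k\theta^2}{2t}\right\}.
\end{equation}
Moreover, for every optimal test channel, almost surely either $\hat\sfP=\frac pnI_n$ or
\begin{equation}
\label{eq:form}
\hat\sfP=aQ+b(I_n-Q),\qquad 0\le b<\tfrac12<a\le1,
\end{equation}
for some $Q\in\bbG_{n,k}$ with $1\le k\le2p-1$.
\end{theorem}

We call $k$ the \emph{dimension} of the reconstruction~\eqref{eq:form}, and we assign the dimension $0$ to $\frac pnI_n$. Thus, although the decoder may output any matrix, an optimal decoder names one subspace and shrinks its projection. Theorem~\ref{thm:main} rests on the following classification.

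\begin{theorem}
\label{thm:two}
Let $1\le p\le n/2$ and $t>0$, and let $\Theta\ne0$ be a local maximizer of $\Phi_t$ on $\cH$. Then $\bbE_\Theta[\sfP]$ has exactly two distinct eigenvalues, and they satisfy $0\le b<\frac12<a\le1$. Furthermore, $\Theta=t(a-b)Q^\circ$ for some $Q\in\bbG_{n,k}$ with $1\le k\le2p-1$.
\end{theorem}

\begin{rem}
\label{rem:three}
The first order condition alone does not suffice. Let $n=4$, $p=2$, and $V=\diag(1,0,0,-1)$. Invariance under coordinate permutations and under $P\mapsto I_4-P$ shows that $\nabla\Phi_t(\theta V)$ is a multiple of $V$. For large $t$, the maximum of $\theta\mapsto\Phi_t(\theta V)$ is positive. It is therefore attained at a critical point of $\Phi_t$ with three distinct eigenvalues.
\end{rem}

Because $a>\frac12$, a nontrivial reconstruction cannot be close to $\frac pnI_n$ unless $p$ is close to $n/2$. This forces time-sharing at low rates, which does not happen for the sphere~\cite{dytso}.

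\begin{corollary}
\label{cor:linear}
If $p<n/2$ and $0<\Dm-D\le(\frac12-\frac pn)^2$, then
\begin{equation}
\label{eq:linear}
\sfR_{n,p}(D)=(\Dm-D)\min_{1\le k\le2p-1}\ \inf_{\theta>0}\frac{v_k\theta^2}{4\Lambda_k(\theta)}.
\end{equation}
\end{corollary}
\begin{proof}
Let $t$ be a slope at $D$. By Theorem~\ref{thm:two}, every nonzero maximizer of $\Phi_t$ has $\Dm-D_\Theta\ge(a-\frac pn)^2>\Dm-D$. Since $\bbE[D_\Theta]=D$ in Lemma~\ref{lem:dual}, the zero matrix must be a maximizer, so that $\Phi_t^\star=0$. By~\eqref{eq:dual}, $\sfR_{n,p}(D)=\frac t2(\Dm-D)$, and $t$ is the largest number with $\Phi_t^\star=0$. Computing this number from~\eqref{eq:Phistar} gives~\eqref{eq:linear}.
\end{proof}

\subsection{Low-Distortion Regime and Information Dimension}
\label{sec:low}
The first part of the next result is the counterpart of the Gaussian proximity bound in~\cite[Prop.~1]{dytso}.

\begin{prop}
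\label{prop:low}
For $0<D<\Dm$,
\begin{equation}
\label{eq:prox}
\frac dN\,\sfR^G(D)\le\sfR_{n,p}(D)\le\sfR^G(D).
\end{equation}
If $D<\frac d{2N}$, then every optimal reconstruction has dimension $p$ almost surely.
\end{prop}
\begin{proof}
The upper bound holds because the isotropic Gaussian source is the hardest to compress for a given total variance~\cite{cover}.

For the lower bound, let $t$ be a slope at $D$. By Lemma~\ref{lem:dual} and Theorem~\ref{thm:two}, some maximizer $\Theta=\theta Q^\circ\neq0$, with $Q\in\bbG_{n,k}$, has $D_\Theta\le D$. Let
\begin{equation}
W=\sfP Q(I_n-\sfP)+(I_n-\sfP)Q\sfP.
\end{equation}
This is the component of $Q^\circ$ in the space of matrices that are block off-diagonal with respect to $\sfP$, a space orthogonal to $\sfP^\circ$. Also, $\|W\|^2=2\|Q\sfP(I_n-Q)\|^2$. Therefore,
\begin{align}
\frac{2\gamma nv_k}{t}&\stackrel{\rm(a)}{=}\bbE_\Theta\left[\|W\|^2\right]\notag\\
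&\stackrel{\rm(b)}{\le}v_k-\frac{\bbE_\Theta\left[\langle Q^\circ,\sfP^\circ\rangle^2\right]}{\Dm}
\stackrel{\rm(c)}{\le}v_k\frac{D_\Theta}{\Dm},
\end{align}
where $\rm(a)$ is obtained by summing~\eqref{eq:cross} below over $k(n-k)$ entries; $\rm(b)$ is Bessel's inequality; and $\rm(c)$ uses Jensen's inequality and $\langle Q^\circ,\bbE_\Theta[\sfP^\circ]\rangle^2=v_k(\Dm-D_\Theta)$. Since $2\gamma n\Dm=d$, every slope at $D$ satisfies $t\ge d/D$. Integration from $D$ to $\Dm$ gives the lower bound in~\eqref{eq:prox}.

Now let $D<\frac d{2N}$, and let $\Theta$ be any maximizer of $\Phi_t$. Summing the inequality in~\eqref{eq:stable} over an orthonormal basis of $\cH$ gives $D_\Theta\le N/t\le ND/d<\frac12\le\Dm$. Hence $\Theta\ne0$ and $D_\Theta=ka(1-a)+(n-k)b(1-b)$. From $ka+(n-k)b=p$ and $b<\frac12<a$ we get
\begin{equation}
|k-p|=|k(1-a)-(n-k)b|\le2D_\Theta<1,
\end{equation}
so that $k=p$.
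\end{proof}

The proof also shows that $d/D\le t$ for every slope $t$ at $D$. The constant $d$ cannot be improved. Indeed, $\bbG_{n,p}$ is covered by $O(D^{-d/2})$ balls of radius $\sqrt D$, so~\eqref{eq:prox} yields
\begin{equation}
\lim_{D\to0}\frac{\sfR_{n,p}(D)}{\sfR^G(D)}=\frac dN.
\end{equation}
This is the information dimension in the normalization of~\cite{dytso}, and it agrees with the general results in~\cite{kawabata,riegler}.

\subsection{High-Dimensional Regime}
\label{sec:high}
We now show that the minimum over $k$ in~\eqref{eq:main} cannot be replaced by the choice $k=p$. Let $x_\star\approx0.7153$ be the unique zero in $(\frac23,1)$ of
\begin{equation}
\eta(y)=\frac{y}{2(1-y)}+\log(1-y),
\end{equation}
a function that increases on this interval from $1-\log3$ to $\infty$.

\begin{theorem}
\label{thm:high}
Fix $p\ge1$ and $0<D<p$, and let $x=\sqrt{1-D/p}$. Then
\begin{equation}
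\label{eq:limit}
\lim_{n\to\infty}\frac{\sfR_{n,p}(D)}{\gamma np}=
\begin{cases}
\dfrac{x^2}{2x_\star(1-x_\star)} & x\le x_\star,\\[2ex]
-\log(1-x) & x\ge x_\star.
\end{cases}
\end{equation}
Moreover, for all sufficiently large $n$ (depending on $p$ and $D$), every optimal test channel has the following properties:
\begin{itemize}
\item if $(j-1)x_\star^2<p-D<jx_\star^2$ for some $j\in\{1,\ldots,p\}$, then it uses the dimensions $j-1$ and $j$, both with positive probability, and no others;
\item if $p-D>px_\star^2$, then it uses only the dimension $p$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $t=\gamma n\tau$. All the estimates below are uniform for $\tau$ in compact subsets of $(\frac92,\infty)$. For $n\ge6p$, Theorem~\ref{thm:two} shows that a nonzero maximizer of $\Phi_t$ equals $tyQ^\circ$ with $Q\in\bbG_{n,k}$, $k\le 2p-1$, and $y=a-b\in[\frac13,1]$, because $b\le p/n$.

We evaluate $\Lambda_k(ty)$ from~\eqref{eq:jacobi} by Laplace's method. The substitution $x_i\to x_i/n$ shows that the integral of~\eqref{eq:jacobi} is of order $n^{-\gamma kp}$. Since $\tau y>\frac32$, the function $z\mapsto\tau yz+\log(1-z)$ has a nondegenerate interior maximum at $z=1-1/(\tau y)$. At distance of order $n^{-1/2}$ from this point, the volume element contributes $n^{-r/2}$ and the last product in~\eqref{eq:jacobi} contributes $n^{-\gamma r(r-1)/2}$. Hence, uniformly in $y\in[\frac13,1]$,
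\begin{align}
\Lambda_k(ty)={}&r\gamma n\left(\tau y-1-\log(\tau y)\right)\notag\\
&+\left(\gamma kp-\frac r2-\gamma\binom r2\right)\log n+O(1).
\label{eq:laplace}
\end{align}
The quadratic term of $\Phi_t$ is $k\gamma n\tau y^2/2+O(1)$. For $k>p$ we have $r=p$, so $\Phi_t$ is smaller, by an amount of order $n$, than it is for $k=p$ and the same $y$. We may thus assume that $k\le p$. The leading term of $\Phi_t$ is then
\begin{equation}
k\gamma n\left(\tau y-1-\log(\tau y)-\tau y^2/2\right).
\end{equation}
On $[\frac13,1]$, it is uniquely maximized at the root $y_\tau>\frac23$ of $y(1-y)=1/\tau$, where it equals $k\gamma n\,\eta(y_\tau)$. Let
\begin{equation}
\sigma=\frac{n\,\eta(y_\tau)}{\log n}+p-\frac1{2\gamma},
\end{equation}
which is increasing in $\tau$. For $0\le k\le p$, the largest value of $\Phi_t$ among the candidates of dimension $k$ is
\begin{equation}
\label{eq:ladder}
\gamma\left(k\sigma-\binom k2\right)\log n+O(1),
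\end{equation}
and a maximizer of dimension $k$ has $D_\Theta=p-ky_\tau^2+o(1)$.

Passing from $k-1$ to $k$ changes~\eqref{eq:ladder} by $\gamma(\sigma-k+1)\log n+O(1)$. For $0\le j\le p$, let $\tau_j$ be the value of $\tau$ at which $\sigma=j-\frac12$. Each $\tau_j$ tends to $\tau_\star=1/(x_\star(1-x_\star))>\frac92$. For large $n$, the maximizers have dimension $j$ at $\tau=\tau_j$, dimension $j-1$ or $j$ for $\tau\in[\tau_{j-1},\tau_j]$, and dimension $p$ for $\tau\ge\tau_p$.

Fix $\bar\tau>\tau_\star$ with $y_{\bar\tau}>x$, and let $\gamma n\tau$ be a slope at $D$. By~\eqref{eq:monotone}, we have $\tau_0\le\tau\le\bar\tau$ for large $n$. In the first case of the theorem,~\eqref{eq:monotone} gives $\tau\in[\tau_{j-1},\tau_j]$, and the condition $\bbE[D_\Theta]=D$ forces both dimensions to be used. In the second case it gives $\tau\ge\tau_p$. Finally,~\eqref{eq:dual} and~\eqref{eq:ladder} imply that
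\begin{equation}
\lim_{n\to\infty}\frac{\sfR_{n,p}(D)}{\gamma np}=\max_{\tau_\star\le\tau\le\bar\tau}\left\{\frac{\tau x^2}{2}-\eta(y_\tau)\right\}.
\end{equation}
Since $\frac{\rmd}{\rmd\tau}\eta(y_\tau)=y_\tau^2/2$, the maximum is attained where $y_\tau=\max\{x,x_\star\}$, which gives~\eqref{eq:limit}.
\end{proof}

The behavior in Theorem~\ref{thm:high} resembles reverse water-filling, in that dimensions are activated one at a time. Here it occurs although all the nonzero eigenvalues of $\sfP$ are equal. We also note that~\eqref{eq:limit} is strictly larger than $-\log(1-x^2)$, which is the limit of the normalized lower bound in~\eqref{eq:prox}. For the sphere, the analogous bound is asymptotically tight~\cite{dytso}.

\begin{rem}
Theorem~\ref{thm:main} allows the dimensions $p<k\le2p-1$. They do not occur at the low distortions of Proposition~\ref{prop:low} or in the regime of Theorem~\ref{thm:high}. We do not know whether they can always be omitted from~\eqref{eq:main}.
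\end{rem}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:two}}
\label{sec:proof}
We begin with Theorem~\ref{thm:two}. Let $\Theta\ne0$ satisfy~\eqref{eq:stable}. By unitary invariance we may take $\Theta$ to be diagonal, and then so is $\bbE_\Theta[\sfP]=\frac pnI_n+\Theta/t$. We call the distinct eigenvalues of $\bbE_\Theta[\sfP]$ \emph{levels}; they lie in $[0,1]$. For a level $a$, let $\cJ_a=\{i:\bbE_\Theta[\sfP_{ii}]=a\}$ and $m_a=|\cJ_a|$. Until the proof of Theorem~\ref{thm:two} is complete, all moments are taken under $\mu_\Theta$.

The plan is to use the second order condition as an inner product and to attach a vector to each level. We bound the lengths of these vectors and the distances between them. The two bounds leave no room for a third level.

The first step is an integration by parts on $\bbG_{n,p}$, in the manner of the loop equations of random matrix theory.

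\begin{lemma}
\label{lem:ward}
Let $a\ne b$ be levels, and let $m=m_a$, $j\in\cJ_b$, and $\theta=t(a-b)$. Define
\begin{equation}
w=(\sfP_{ij})_{i\in\cJ_a},\qquad M=(\sfP_{il})_{i,l\in\cJ_a}-\sfP_{jj}I_m,
\end{equation}
and $\rho=\|w\|^2$. Then
\begin{equation}
\label{eq:cross}
\bbE\left[|\sfP_{ij}|^2\right]=\frac\gamma t,\qquad i\in\cJ_a,
\end{equation}
and
\begin{align}
\theta^2\Var(\rho)={}&\gamma^2\left(\Var(\tr M)-\frac{m(m+1)}t\right)\notag\\
&+\gamma\left(\bbE[\tr(M^2)]-\frac{m(\gamma(m-1)+2)}{t}\right).
\label{eq:variance}
\end{align}
\end{lemma}
\begin{proof}
View $\xi\in\bbF^m$ as a vector supported on $\cJ_a$, and let $K=\xi e_j^*-e_j\xi^*$. Denote by $\partial_\xi$ the derivative at $s=0$ along $P\mapsto\rme^{sK}P\rme^{-sK}$. From $\partial_\xi P=KP-PK$ we obtain
\begin{subequations}
\label{eq:flow}
\begin{align}
\partial_\xi w&=-M\xi,\\
\partial_\xi M&=\xi w^*+w\xi^*+2\langle\xi,w\rangle I_m,\\
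\partial_\xi\langle\Theta,P\rangle&=2\theta\langle\xi,w\rangle.
\end{align}
\end{subequations}
This flow preserves $\mu_0$. Hence $\bbE[\partial_\xi\varphi+2\theta\langle\xi,w\rangle\varphi]=0$ for every smooth real function $\varphi$. Let $F$ be smooth and $\bbF^m$-valued. We take $\varphi=\langle\xi,F\rangle$ and sum over the real orthonormal basis of $\bbF^m$ that consists of the vectors $e_i$ and, in the complex case, $\sqrt{-1}\,e_i$. This basis has $2\gamma m$ elements, and we get
\begin{equation}
\label{eq:ibp}
2\theta\,\bbE[\langle w,F\rangle]=-\bbE[\dv F],\qquad \dv F=\sum_\xi\langle\xi,\partial_\xi F\rangle.
\end{equation}
Using~\eqref{eq:flow} and $\sum_\xi\re\left((\xi^*w)^2\right)=(2-2\gamma)\rho$, we compute
\begin{subequations}
\begin{align}
\dv w&=-2\gamma\tr M,\\
\dv(\rho w)&=-2\gamma\rho\tr M-2\langle w,Mw\rangle,\\
\dv((\tr M)w)&=-2\gamma(\tr M)^2+2(m+1)\rho,\\
\dv(Mw)&=-2\gamma\tr(M^2)+2(\gamma(m-1)+2)\rho.
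\end{align}
\end{subequations}
With these four choices of $F$, the identity~\eqref{eq:ibp} becomes
\begin{subequations}
\begin{align}
\theta\,\bbE[\rho]&=\gamma\,\bbE[\tr M],\label{eq:w1}\\
\theta\,\bbE[\rho^2]&=\gamma\,\bbE[\rho\tr M]+\bbE[\langle w,Mw\rangle],\label{eq:w2}\\
\theta\,\bbE[\rho\tr M]&=\gamma\,\bbE[(\tr M)^2]-(m+1)\bbE[\rho],\label{eq:w3}\\
\theta\,\bbE[\langle w,Mw\rangle]&=\gamma\,\bbE[\tr(M^2)]\notag\\
&\quad-(\gamma(m-1)+2)\bbE[\rho].\label{eq:w4}
\end{align}
\end{subequations}
Since $\bbE[\tr M]=m(a-b)$, equation~\eqref{eq:w1} gives $\bbE[\rho]=\gamma m/t$. This implies~\eqref{eq:cross}, because $\mu_\Theta$ is invariant under permutations of $\cJ_a$. To obtain~\eqref{eq:variance}, multiply~\eqref{eq:w2} by $\theta$, substitute~\eqref{eq:w3} and~\eqref{eq:w4}, and subtract the square of~\eqref{eq:w1}.
\end{proof}

We now introduce the inner product. For Hermitian $V$ and $V'$, let
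\begin{equation}
G(V,V')=\frac{\langle V^\circ,V'^\circ\rangle}{t}-\Cov\left(\langle V,\sfP\rangle,\langle V',\sfP\rangle\right).
\end{equation}
By~\eqref{eq:stable}, $G$ is positive semidefinite, and we write $|V|_G=\sqrt{G(V,V)}$.

The unitary group of the coordinates in $\cJ_a$ preserves $\mu_\Theta$, and hence $G$. If $m_a\ge2$, this group acts irreducibly on the space $\cH_a$ of traceless Hermitian matrices supported on $\cJ_a\times\cJ_a$. Consequently, there is a number $g_a\ge0$ such that
\begin{equation}
\label{eq:ga}
|V|_G^2=g_a\|V\|^2,\qquad V\in\cH_a.
\end{equation}
Averaging over the group also shows that $\cH_a$ is $G$-orthogonal to every matrix that the group fixes. We put $g_a=0$ if $m_a=1$, and we define $E_i=e_ie_i^*$ and
\begin{equation}
B_a=\frac1{m_a}\sum_{i\in\cJ_a}E_i,\qquad \varepsilon_a=(m_a-1)\left(\gamma+\frac1{m_a}\right)g_a.
\end{equation}
For $i\in\cJ_a$, the matrix $E_i-B_a$ belongs to $\cH_a$ and has squared norm $1-1/m_a$. Thus, for $j\in\cJ_b$ with $b\ne a$,
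\begin{align}
|E_i|_G^2&=|B_a|_G^2+(1-1/m_a)g_a,\label{eq:split1}\\
|E_i-E_j|_G^2&=|B_a-B_b|_G^2+(1-1/m_a)g_a\notag\\
&\quad+(1-1/m_b)g_b.\label{eq:split2}
\end{align}
The off-diagonal entries of $\sfP$ have zero mean, so applying~\eqref{eq:ga} to their real and imaginary parts gives
\begin{equation}
\label{eq:within}
\bbE\left[|\sfP_{il}|^2\right]=\gamma\left(\frac1t-g_a\right),\qquad i,l\in\cJ_a,\ i\ne l.
\end{equation}

The next lemma controls the length of $B_a$.

\begin{lemma}
\label{lem:length}
Let $c=\frac{N}{nt}-\frac14$. Every level $a$ satisfies
\begin{equation}
\label{eq:parabola}
|B_a|_G^2+\varepsilon_a=\left(a-\tfrac12\right)^2+c
\end{equation}
and
\begin{equation}
\label{eq:length}
|B_a|_G\le\left|a-\tfrac12\right|.
\end{equation}
\end{lemma}
\begin{proof}
Let $i\in\cJ_a$. The relation $\sfP^2=\sfP$ gives $\sfP_{ii}(1-\sfP_{ii})=\sum_{l\ne i}|\sfP_{il}|^2$. By~\eqref{eq:cross} and~\eqref{eq:within},
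\begin{equation}
\label{eq:row}
\bbE\left[\sfP_{ii}(1-\sfP_{ii})\right]=\frac{\gamma(n-1)}{t}-\gamma(m_a-1)g_a.
\end{equation}
The left side of~\eqref{eq:row} also equals
\begin{equation}
a(1-a)-\Var(\sfP_{ii})=a(1-a)-\frac{n-1}{nt}+|E_i|_G^2.
\end{equation}
Equating the two expressions and using~\eqref{eq:split1} proves~\eqref{eq:parabola}. Next, we multiply~\eqref{eq:row} by $(\gamma n+1)/(\gamma n)$ and apply Lemma~\ref{lem:beta}. This gives
\begin{equation}
c\le(m_a-1)\left(\gamma+\frac1n\right)g_a\le\varepsilon_a,
\end{equation}
and~\eqref{eq:length} now follows from~\eqref{eq:parabola}.
\end{proof}

The distances are controlled by the variance identity~\eqref{eq:variance}.

\begin{lemma}
\label{lem:distance}
Any two levels $a\ne b$ satisfy
\begin{equation}
\label{eq:distance}
|B_a-B_b|_G^2+\varepsilon_a<(a-b)^2.
\end{equation}
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:ward}. The continuous function $\rho$ vanishes at diagonal projections and has a positive mean. Since $\mu_\Theta$ has full support, the left side of~\eqref{eq:variance} is strictly positive. Also, $\tr M=\langle V,\sfP\rangle$ for the traceless matrix $V=m(B_a-E_j)$, and $\|V\|^2=m(m+1)$. By~\eqref{eq:stable}, the first term on the right side of~\eqref{eq:variance} is nonpositive, so the second one is strictly positive. For $i\in\cJ_a$ we therefore have
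\begin{align}
0&<\frac{\bbE[\tr(M^2)]}{m}-\frac{\gamma(m-1)+2}{t}\\
&\stackrel{\rm(a)}{=}\bbE\left[(\sfP_{ii}-\sfP_{jj})^2\right]-\frac2t-\gamma(m-1)g_a\\
&\stackrel{\rm(b)}{=}(a-b)^2-|E_i-E_j|_G^2-\gamma(m-1)g_a\\
&\stackrel{\rm(c)}{\le}(a-b)^2-|B_a-B_b|_G^2-\varepsilon_a,
\end{align}
where $\rm(a)$ uses~\eqref{eq:within} and the permutation invariance within $\cJ_a$; $\rm(b)$ is the definition of $G$; and $\rm(c)$ uses~\eqref{eq:split2} and $g_b\ge0$.
\end{proof}

We can now prove Theorem~\ref{thm:two}. For any two levels $a\ne b$,
\begin{align}
&(a-b)^2+2\left(b-\tfrac12\right)(a-b)\notag\\
&\quad\stackrel{\rm(a)}{=}|B_a|_G^2+\varepsilon_a-|B_b|_G^2-\varepsilon_b\\
&\quad\stackrel{\rm(b)}{\le}|B_a-B_b|_G^2+\varepsilon_a+2|B_b|_G\,|B_a-B_b|_G\\
&\quad\stackrel{\rm(c)}{<}(a-b)^2+2\left|b-\tfrac12\right||a-b|,
\end{align}
where $\rm(a)$ is the difference of~\eqref{eq:parabola} at the two levels; $\rm(b)$ uses the triangle inequality and $\varepsilon_b\ge0$; and $\rm(c)$ uses~\eqref{eq:length} and~\eqref{eq:distance}. It follows that
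\begin{equation}
\label{eq:sign}
\left(b-\tfrac12\right)(a-b)<0
\end{equation}
for every ordered pair of distinct levels. In words, a level with another level above it is smaller than $\frac12$, and a level with another level below it is larger than $\frac12$. No level can have both properties, so there are at most two levels. There are exactly two because $\Theta\ne0$ is traceless, and we name them so that $b<\frac12<a$. Let $Q$ be the projection onto the coordinates in $\cJ_a$, and let $k=m_a$. Then $\Theta=t(a-b)Q^\circ$ and $\frac k2<ka\le p$. Theorem~\ref{thm:two} is proved.

We turn to Theorem~\ref{thm:main}. Equation~\eqref{eq:Phistar} is immediate from Theorem~\ref{thm:two}. By Lemma~\ref{lem:dual} and~\eqref{eq:stable}, an optimal reconstruction equals $\bbE_\Theta[\sfP]$ for a maximizer $\Theta$ of $\Phi_t$, which gives~\eqref{eq:form}. It remains to prove~\eqref{eq:main}.

Let $\Theta=\theta Q^\circ$ with $Q\in\bbG_{n,k}$ and $\theta\ge0$. The matrix $\bbE_\Theta[\sfP^\circ]$ commutes with every unitary that commutes with $Q$, so it is a multiple of $Q^\circ$, namely $f_k(\theta)Q^\circ/v_k$. Hence $D_\Theta=\Dm-f_k(\theta)^2/v_k$, and an integration by parts gives
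\begin{equation}
\label{eq:KL}
\KL(\mu_\Theta\|\mu_0)=\theta f_k(\theta)-\Lambda_k(\theta)=\sfR^{(k)}(D_\Theta).
\end{equation}
Draw $\sfQ$ uniformly from $\bbG_{n,k}$, draw $\sfP$ from $\mu_{\theta\sfQ^\circ}$, and set $\hat\sfP=\bbE[\sfP|\sfQ]$. The law of $\sfP$ is rotation invariant, and is therefore $\mu_0$. This test channel has distortion $D_\Theta$, and its rate is at most $I(\sfQ;\sfP)$, which equals~\eqref{eq:KL}. Thus $\sfR_{n,p}\le\sfR^{(k)}$ for every $k$. Writing $\bar\sfR$ for the right side of~\eqref{eq:main}, we obtain $\sfR_{n,p}\le\bar\sfR$ by convexity.

Conversely, take an optimal test channel at $D$, and let $\Theta$ be as in Lemma~\ref{lem:dual}. By Theorem~\ref{thm:two}, $\Theta$ almost surely has the form $\theta Q^\circ$ with $\theta\ge0$ and $1\le k\le2p-1$. Then~\eqref{eq:KL} and Jensen's inequality yield
\begin{equation}
\sfR_{n,p}(D)=\bbE\left[\KL(\mu_\Theta\|\mu_0)\right]\ge\bbE\left[\bar\sfR(D_\Theta)\right]\ge\bar\sfR(D).
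\end{equation}
Theorem~\ref{thm:main} is proved.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}
Projecting $\hat\sfP$ onto the convex hull of $\bbG_{n,p}$ increases neither the distortion nor the mutual information. The infimum in~\eqref{eq:RD} is therefore attained, by weak compactness and the lower semicontinuity of mutual information. A reconstruction that is independent of $\sfP$ has distortion at least $\Dm$. Hence $\sfR_{n,p}(D)>0=\sfR_{n,p}(\Dm)$, and every slope at $D$ is positive.

The formulas for $\Lambda$, $\mu_\Theta$, and $\Phi_t$ make sense for all $\Theta\in\bbF^{n\times n}$. Since $\Lambda$ depends only on the component of $\Theta$ in $\cH$, this extension does not change the maximizers of $\Phi_t$. Consider any $t>0$ and any test channel with finite distortion, and put $\sfY=\hat\sfP-\frac pnI_n$. Let $\nu_{\sfY}$ be the conditional law of $\sfP$ given $\sfY$. Then
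\begin{align}
I(\hat\sfP;\sfP)&=\bbE\left[\KL(\nu_{\sfY}\|\mu_{t\sfY})+t\langle\sfY,\sfP^\circ\rangle-\Lambda(t\sfY)\right],\\
\|\hat\sfP-\sfP\|^2&=\Dm-2\langle\sfY,\sfP^\circ\rangle+\|\sfY\|^2.
\end{align}
Combining the two identities, we get
\begin{align}
&I(\hat\sfP;\sfP)+\frac t2\bbE\left[\|\hat\sfP-\sfP\|^2\right]\notag\\
&\quad=\frac t2\Dm-\bbE[\Phi_t(t\sfY)]+\bbE\left[\KL(\nu_{\sfY}\|\mu_{t\sfY})\right]\notag\\
&\quad\ge\frac t2\Dm-\Phi_t^\star.
\label{eq:DV}
\end{align}
Equality holds if and only if, almost surely, $t\sfY$ maximizes $\Phi_t$ and $\nu_{\sfY}=\mu_{t\sfY}$. In that case~\eqref{eq:stable} shows that $\hat\sfP=\bbE[\sfP|\sfY]$, so the distortion is $\bbE[D_{t\sfY}]$.

Given a maximizer $\Theta$, let $t\sfY=U\Theta U^*$ for a Haar distributed unitary $U$, and draw $\sfP$ from $\mu_{t\sfY}$. The law of $\sfP$ is invariant, so this is a valid test channel. It has distortion $D_\Theta$ and attains equality in~\eqref{eq:DV}. Consequently,
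\begin{equation}
\label{eq:legendre}
\min_{D'>0}\left\{\sfR_{n,p}(D')+\frac t2D'\right\}=\frac t2\Dm-\Phi_t^\star,
\end{equation}
and the minimum is attained at $D'=D_\Theta$.

By definition, $t$ is a slope at $D$ exactly when the minimum in~\eqref{eq:legendre} is attained at $D'=D$. This proves~\eqref{eq:dual}. It also shows that an optimal test channel at $D$ has distortion exactly $D$ and attains equality in~\eqref{eq:DV}, which is the second property. Finally, if $\Theta'$ maximizes $\Phi_{t'}$, then $t'$ is a slope at $D_{\Theta'}$, and~\eqref{eq:monotone} is the monotonicity of subgradients.

\section{Proof of Lemma~\ref{lem:beta}}
\label{app:beta}

\subsection{Reduction to a Tilted Beta Distribution}
Under $\mu_0$, the entry $X=\sfP_{ii}$ has the beta distribution with parameters $\gamma p$ and $\gamma(n-p)$. Almost surely, we can write
\begin{equation}
\sfP=zz^*+\sfP',\qquad z=\frac{\sfP e_i}{\|\sfP e_i\|}=\sqrt X\,e_i+\sqrt{1-X}\,q.
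\end{equation}
Here $q$ is a unit vector orthogonal to $e_i$, and $\sfP'$ is a projection of rank $p-1$ that annihilates $e_i$ and $q$. The unitaries that fix $e_i$ preserve $\mu_0$ and $X$, and they act transitively on such pairs $(q,\sfP')$. Hence $(q,\sfP')$ is independent of $X$ under $\mu_0$. For diagonal $\Theta$,
\begin{equation}
\langle\Theta,\sfP\rangle=X\Theta_{ii}+(1-X)q^*\Theta q+\langle\Theta,\sfP'\rangle.
\end{equation}
Therefore, under $\mu_\Theta$ and conditionally on $(q,\sfP')$, the density of $X$ is proportional to
\begin{equation}
\label{eq:tilted}
x^{\gamma p-1}(1-x)^{\gamma(n-p)-1}\rme^{\lambda x},
\end{equation}
where $\lambda=\Theta_{ii}-q^*\Theta q$. It is enough to prove~\eqref{eq:beta} for the density~\eqref{eq:tilted} and every real $\lambda$.

\subsection{The Scalar Inequality}
The argument is a variant of the differential equation method used in~\cite{marchal} to bound the sub-Gaussian constant of the beta distribution. Under~\eqref{eq:tilted}, let $u(\lambda)=\bbE[X]$ and $h(\lambda)=\bbE[X(1-X)]$. Integrating the derivative of $x^{\gamma p}(1-x)^{\gamma(n-p)}\rme^{\lambda x}$ over $[0,1]$ gives
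\begin{equation}
\lambda h(\lambda)=\gamma n\,u(\lambda)-\gamma p.
\end{equation}
We differentiate in $\lambda$ and use $u'=\Var(X)=u(1-u)-h$ to obtain
\begin{equation}
\lambda h'+(\gamma n+1)h=\gamma n\,u(1-u).
\end{equation}
Thus $\frac{\rmd}{\rmd s}\left(s^{\gamma n+1}h(s\lambda)\right)=\gamma n\,s^{\gamma n}u(s\lambda)(1-u(s\lambda))$. Since $u(1-u)\le\frac14$, integration over $s\in[0,1]$ gives
\begin{equation}
h(\lambda)\le\frac{\gamma n}{4}\int_0^1s^{\gamma n}\,\rmd s=\frac{\gamma n}{4(\gamma n+1)},
\end{equation}
which is~\eqref{eq:beta}.

\end{document}
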